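# REFLEXIVE LIE ALGEBRAS WITH INVARIANT NORMS AND THE KERNELS OF VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We extend Schue's classification of Hilbert–Lie algebras to reflexive Banach spaces. A reflexive real Banach–Lie algebra with bounded adjoint group is an unconditional sum of its centre, finite-dimensional compact simple algebras, and symmetrically normed algebras of compact skew-adjoint operators. We use this to list the continuous kernels η, skew and affine in the first variable, that admit a $C^1$ η-strongly convex function with an interior minimizer on a convex subset of a reflexive space. Each is $v-u$ plus a sum of Hilbert space vector products and commutators of compact operators. In subspaces of $L_p$, all summands that contribute to this sum are isomorphic to Hilbert spaces.

## 1. Introduction

Let $D$ be a convex subset of a real reflexive Banach space $B$. Given $F:D\to B^*$, a kernel $\eta:D\times D\to B$ and a bifunction φ, the mixed quasi-variational-like inequality problem asks for $u\in D$ with

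$$\langle F(u),\eta(v,u)\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in D.\tag{1.1}$$

Ceng, Ansari and Yao [4], following Ansari and Yao [2], approximate a solution through the auxiliary problems

$$\langle\rho_nF(u_n)+K'(u_{n+1})-K'(u_n),\eta(v,u_{n+1})\rangle+\rho_n\varphi(v,u_{n+1})-\rho_n\varphi(u_{n+1},u_{n+1})\ge0,\quad\forall v\in D.\tag{1.2}$$

Here $K$ is η-strongly convex, and η is affine in the first variable and additive: $\eta(u,v)=\eta(u,z)+\eta(z,v)$. Their proof that (1.2) is uniquely solvable uses additivity only through skewness, $\eta(u,v)=-\eta(v,u)$. Later work such as [5] takes skewness as the hypothesis.

What are these kernels, and which reflexive spaces carry them? We answer this when $K$ attains its minimum in the interior of $D$. Additive kernels then reduce to $v-u$, but skew ones need not. Two examples are $v-u+v\times u$ in $\mathbb R^3$ and $v-u+vu-uv$ in a Schatten class. Theorem 3.2 shows that every such kernel is assembled from examples of these two kinds.

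Zălinescu [17] has pointed out degeneracies in other hypotheses on η, but the closest earlier results belong to Lie theory. Following Agricola and Friedrich [1], Nagy [9] and Olmos and Reggiani [12] proved that an irreducible three-form on a Euclidean space either generates all rotations or is a simple Lie bracket. Lie algebras with an invariant Hilbert norm are classified by a theorem going back to Schue [14, 15]. Fernández López [7] studied Banach–Lie algebras that are assumed to contain extremal elements. For invariant convexity in infinite-dimensional Lie algebras, see Neeb [11].

The present results go further in three respects: (i) Theorem 3.1 replaces Schue's Hilbert norm by any reflexive invariant norm; (ii) extremal elements and an invariant inner product on a dense subalgebra of each simple summand are constructed rather than assumed; (iii) Theorem 3.2 assumes neither the Jacobi identity nor finite dimension.

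We do not impose the weak-to-strong continuity of $K'$ used in [4], which would force $\dim B<\infty$ here. We make no claim about the convergence of (1.2) for nonadditive kernels.

## 2. Preliminaries

Spaces are real unless stated otherwise. Operators and multilinear maps on Banach spaces are bounded, and Lie algebras of operators are norm closed.

*Definition 2.1.* Let $0\in\operatorname{int}D$. A pair $(\eta,K)$ is *admissible* if η is continuous, skew and affine in the first variable, $K\in C^1(D)$ attains its minimum at $0$, and for some $\mu>0$,

$$K(v)-K(u)-\langle K'(u),\eta(v,u)\rangle\ge\frac\mu2\|v-u\|^2,\quad\forall u,v\in D.\tag{2.1}$$

*Definition 2.2.* A *product* on a Banach space $X$ is an alternating bilinear map $T:X\times X\to X$. We write $T_x=T(x,\cdot)$. On a Hilbert space, $T$ is a *vector product* if all $T_x$ are skew. For a Lie algebra $\mathfrak g$ of operators, $P(\mathfrak g)$ is the Banach space of products with all $T_x\in\mathfrak g$.

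The algebra $\mathfrak g$ acts on $P(\mathfrak g)$ by

$$(A\cdot T)_x=[A,T_x]-T_{Ax},$$

which is the derivative of the natural action of $e^{tA}$. We often use the following observation:

$$\text{if } \{e^{tA}\}_{t\in\mathbb R}\text{ is bounded and }A^2x=0,\text{ then }Ax=0.\tag{2.2}$$

**PROPOSITION 2.3.** *Let $(\eta,K)$ be admissible. Then $K$ is strongly convex, and*

$$\mathfrak g_K=\{A:\langle K'(u),Au\rangle=0\ \ \forall u\in D\}$$

*is a Lie algebra whose exponentials generate a bounded group. Moreover, $\eta(v,u)=v-u+\omega(v,u)$ with $\omega\in P(\mathfrak g_K)$. If η is additive, then $\omega=0$.*

*Proof.* Being skew, continuous and biaffine, η has the form $v-u+S(v-u)+\omega(v,u)$ with an operator $S$ and a product ω. For interior $u$, put $v=u\pm th$ in (2.1) and let $t\to0$. This gives

$$\langle K'(u),Sh+\omega(h,u)\rangle=0,$$

which extends to $D$ by continuity. Thus (2.1) is ordinary strong convexity. The flow of $u\mapsto Sh+\omega(h,u)$ preserves $K$, so it fixes the unique minimizer. Hence $S=0$. Additivity would then give $\eta(v,u)=\eta(v,0)+\eta(0,u)=v-u$.

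For $A\in\mathfrak g_K$, interior $u$ and small $t$, we have $K\circ e^{tA}=K$ near $u$. Therefore

$$K'(e^{tA}u)=K'(u)e^{-tA}.\tag{2.3}$$

For $A'\in\mathfrak g_K$, differentiating $\langle K'(u),e^{-tA}A'e^{tA}u\rangle=0$ shows that $[A,A']\in\mathfrak g_K$. Finally, for small $r$, no flow $e^{tA}$ can leave the bounded neighbourhood $\{u:\|u\|<r,\ K(u)-K(0)<\mu r^2/2\}$ of $0$. □

**LEMMA 2.4.** *Let $\mathfrak f$ be a linear space of operators on a reflexive space $X$ whose exponentials generate a group of isometries. Then*

$$X=\{x:\mathfrak fx=0\}\oplus\overline{\operatorname{span}}\,\mathfrak fX,$$

*and the projection onto the first summand is contractive.*

*Proof.* This is the well-known Alaoglu–Birkhoff splitting. By the Ryll-Nardzewski theorem, the closed convex hull of the orbit of $x$ contains a fixed vector $x_0$, and $x-x_0$ lies in the second summand. The same theorem in $X^*$ shows that fixed functionals separate fixed vectors, so the sum is direct. □

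**LEMMA 2.5.**

(i) (Sinclair [16]) *If $Z$ is Hermitian on a complex Banach space, that is, $e^{itZ}$ is an isometry for all real $t$, then its spectrum is real and its spectral radius is $\|Z\|$.*

(ii) *If $A\ne0$ generates a group of isometries, then $A$ is invertible on some nonzero closed subspace invariant under all operators commuting with $A$.*

(iii) *Let $Z$ be a symmetric or skew linear self-map of an inner product space. If $|Z^ky|\le M_yr^k$ for all $y$ and $k$, then $\|Z\|\le r$.*

*Proof.* For (ii), use (i) to choose a real even $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ that is nonzero at a spectral point of $-iA$. Take the closure of the range of $\int\hat\psi(t)e^{tA}dt$. For (iii), repeated use of the Cauchy–Schwarz inequality gives $|Zy|^{2^k}\le|Z^{2^k}y|$ when $|y|=1$. □

An element $e\neq0$ of a complex Lie algebra is *extremal* if the range of $(\operatorname{ad}e)^2$ lies in $\mathbb Ce$. In a finite-dimensional semisimple algebra, the extremal elements are the long root vectors of the simple ideals.

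**LEMMA 2.6** (see [6]). *A complex Lie algebra generated by finitely many extremal elements is finite-dimensional.*

Let $\mathcal H$ be an infinite-dimensional real, complex or quaternionic Hilbert space. Let Φ be a *symmetric norm*, that is, a norm on finitely supported real sequences that is invariant under permutations and changes of sign. We denote by $\mathfrak u_\Phi(\mathcal H)$ the completion of the finite-rank skew-adjoint operators, normed by Φ of their singular values. It consists of compact operators and is a Banach–Lie algebra under the commutator. For $\Phi=\|\cdot\|_p$ we write $\mathfrak u_p(\mathcal H)$.

**LEMMA 2.7** (Schue; see [10, Section 1] for this form). *A Hilbert space with a vector product satisfying the Jacobi identity is the orthogonal sum of its centre and topologically simple ideals. Each infinite-dimensional simple ideal is isomorphic to some $\mathfrak u_2(\mathcal H)$.*

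The remaining lemmas are needed only for Theorem 3.2. They adapt ideas of [12] to infinite dimensions.

*Definition 2.8.* Let $\mathfrak g$ be a Lie algebra of operators on $X$, let $u\in X$, and put $\mathfrak g_u=\{A\in\mathfrak g:Au=0\}$. A *block at $u$* is the range $E$ of a projection π, with an equivalent inner product, such that

(i) every element of $\mathfrak g_u$ commutes with π and is skew on $E$;

(ii) the space $P_E=\{T\in P(\mathfrak g_u):T=\pi T(\pi\cdot,\pi\cdot)\}$ is nonzero, and only scalars commute on $E$ with all $T_x$, $T\in P_E$.

These $T_x$ have no common null vector in $E$, so $\pi u=0$, and their ranges span a dense subspace of $E$. Every closed subspace of $E\oplus E$ invariant under them has the form $E\otimes L$ with $L\subset\mathbb R^2$, because its orthogonal projection has scalar entries.

**LEMMA 2.9.** *Let $\mathfrak h$ be a Lie algebra of skew operators on a Hilbert space, and let $v$ be a vector. There are mutually orthogonal blocks $E_j$ at $v$, with orthogonal projections $\pi_j$, such that every $T\in P(\mathfrak h_v)$ is the sum of its components $T(\pi_j\cdot,\pi_j\cdot)\in P_{E_j}$. Every skew operator normalizing $\mathfrak h_v$ preserves each $E_j$.*

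*Proof.* Let $\mathcal C$ be the commutant of all the $T_x$ on the closed span of their ranges. For $Q\in\mathcal C$,

$$QT(x,y)=T(x,Qy)=T(Qx,y).$$

Hence $\mathcal C$ is commutative. By the cyclic symmetry of $(T(x,y),z)$, its elements are self-adjoint.

Suppose that a projection $e\in\mathcal C$ dominates no minimal projection, and let $x,y,z$ lie in its range. For any $\varepsilon>0$, split $e$ into projections $e_i\in\mathcal C$ with $|e_ix|\le\varepsilon$. Then

$$|(T(x,y),z)|\le\sum_i|(T(e_ix,e_iy),e_iz)|\le\varepsilon\|T\|\,|y|\,|z|.$$

Thus $e=0$. The minimal projections $\pi_j$ therefore sum to the identity of $\mathcal C$, and they give the required blocks. If a skew operator $C$ normalizes $\mathfrak h_v$, then $e^{tC}$ permutes the $\pi_j$ norm continuously, so it fixes each of them. □

**LEMMA 2.10.** *Let $E$ be a block at $u$, and put $\pi'=1-\pi$ and $a(A)=\pi Au$. There are $h\in\ker\pi$ and $\lambda\in X^*$ vanishing on $E$ such that, for all $A\in\mathfrak g$,*

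$$\pi A\pi'+\pi'A\pi=R_{a(A)},\qquad R_ax:=\lambda(x)a-(a,\pi x)h.\tag{2.4}$$

*Either $a(\mathfrak g)$ is dense in $E$, or $a(\mathfrak g)=0$ and $h=0$. The subspace $E+\mathbb Rh$ is $\mathfrak g$-invariant.*

*Proof.* Let $C$ range over the operators $T_x$, $T\in P_E$. We have $[C,A]u=Ca(A)$, so $a(\mathfrak g)$ is zero or dense. If $a(A)=0$, then every $[C,A]$ commutes with π. This means $CA\pi'=0=\pi'AC$, so $A$ commutes with π. In particular, the case $a(\mathfrak g)=0$ is settled.

In the other case, define $b(A)\in E$ in either of two ways: by $b(A)=\pi Ax$ for a fixed $x\in\ker\pi$, or by $(b(A),y)=\nu(Ay)$, $y\in E$, for a fixed functional ν vanishing on $E$. In both cases $b([C,A])=Cb(A)$, and $a(A)=0$ implies $b(A)=0$. So $b=Q\circ a$ for a densely defined linear map $Q$ commuting with all $C$.

On its domain, $T(Qy,z)=T(y,Qz)$. The closure of its graph is therefore a proper invariant subspace of $E\oplus E$, and so $Q$ is a scalar. The two choices of $b$ give the two terms in (2.4).

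Put $W=E+\mathbb Rh$. By (2.4), $\mathfrak gE\subset W$. Choose $A'=[C,A'']$ with $a'=a(A')\ne0$. Since $\pi'A'\pi'=0$, the range of $A'$ lies in $W$. For $A\in\mathfrak g$ we obtain $AA'a'=[A,A']a'+A'Aa'\in W$. As $A'a'\in E-|a'|^2h$, it follows that $Ah\in W$. □

In finite dimensions the next lemma follows from [12, Theorem 2.4 and Proposition 2.5].

**LEMMA 2.11.** *Let $\mathfrak h$ be a Lie algebra of skew operators on a Hilbert space $H$. Suppose that $P=P(\mathfrak h)\neq0$ and that only scalars commute with all $T_x$, $T\in P$. Then either $\dim P=1$, or $\mathfrak hv$ is dense in $v^\perp$ for every $v\ne0$.*

*Proof.* Call $v\ne0$ *singular* if $\mathfrak hv$ is not dense in $v^\perp$. We first claim that

$$v\text{ singular},\quad T\in P,\quad T_v=0\quad\Longrightarrow\quad T=0.\tag{2.5}$$

Otherwise $0\neq T\in P(\mathfrak h_v)$, and Lemma 2.9 gives a block $E\subset v^\perp$. Lemma 2.10 and irreducibility give $E+\mathbb Rh=H$. Hence $E=v^\perp$, $h\ne0$, and $\mathfrak hv$ is dense in $E$, a contradiction.

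Now let $a$ be singular, and take $b\ne0$ orthogonal to $a$ and $\mathfrak ha$. All nonzero vectors in $\operatorname{span}\{a,b\}$ are singular. For $T\in P$ we have $T(a,b)=0$, so $T_a$ and $T_b$ lie in $\mathfrak m=\mathfrak h_a\cap\mathfrak h_b$. The relation $([T_x,T'_y]a,b)=0$ gives the first identity below. Replacing $T'$ by $M\cdot T'$ gives the second:

$$T_aT'_b=T_bT'_a,\qquad T_aMT'_b=T_bMT'_a\quad(T,T'\in P,\ M\in\mathfrak m).\tag{2.6}$$

*An element of $\mathfrak h\setminus\{0\}$ annihilates $P$.* Fix $T^0\in P\setminus\{0\}$. The operators $X=T^0_a\ne0$ and $Y=T^0_b$ commute. If $X\cdot P=0$, we are done. Otherwise Lemma 2.5(ii) gives a nonzero closed subspace $P_1\subset P$, invariant under $X$ and $Y$, on which $X$ acts invertibly. Let $L=(Y\cdot)(X\cdot)^{-1}$ on $P_1$. By (2.6), $(LT)_a=T_b$.

On the span of the vectors $T_ax$ with $T\in P_1$, set $\Lambda T_ax=T_bx$. By (2.6), Λ is well defined and symmetric. Since $\Lambda^kT_a=(L^kT)_a$, Lemma 2.5(iii) extends it to a bounded self-adjoint operator on the closure $U$ of this span. Polynomial approximation gives $f(\Lambda)T_a\in\mathfrak m$ for continuous real $f$ and $T\in P_1$.

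If Λ were a scalar $c$, then $T_{b-ca}=0$ on $P_1$, contrary to (2.5). Hence there are nonzero $C,C'\in\mathfrak m$ whose ranges lie in orthogonal spectral subspaces of Λ. In particular $CC'=C'C=0$. For $A\in\mathfrak h$, the operator

$$[C,[C',A]]=-CAC'-C'AC$$

belongs to $\mathfrak m$ and maps into $U$. By (2.6) it commutes with Λ on $U$. It also interchanges the two spectral subspaces, so $CAC'=C'AC=0$. Consequently every nonzero $C'y$ is singular, because the range of $C$ is orthogonal to $C'y$ and $\mathfrak hC'y$.

Let $T\in P$ and $S=C\cdot T$. Then $(C'\cdot S)_a=[C',[C,T_a]]=0$, so $C'\cdot S=0$ by (2.5). It follows that

$$(C\cdot S)_{C'y}=[C,S_{C'y}]=[C,[C',S_y]]=0.$$

By (2.5), $C\cdot S=0$, and by (2.2), $S=0$. Thus $C\cdot P=0$.

*The dimension of $P$.* The annihilator $\mathfrak n$ of $P$ is a nonzero closed ideal, so $\mathfrak nH$ spans a dense subspace. Since $T_{Ax}=[A,T_x]\in\mathfrak n$ for $A\in\mathfrak n$, all $T_x$ belong to $\mathfrak n$. For nonzero $T,T'\in P$ this gives

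$$T'_{T(x,y)}=[T_x,T'_y]=T_{T'(x,y)}.$$

So $\{(z,z'):T'_z=T_{z'}\}$ is a nonzero closed invariant subspace of $H\oplus H$. It has the form $H\otimes L_0$ with $0\ne L_0\subset\mathbb R^2$, and hence $T$ and $T'$ are proportional. □

## 3. Classification of brackets and kernels

We call $X$ the *unconditional sum* of subspaces $X_j$ if these are the ranges of mutually annihilating projections $x\mapsto x_j$ and $x=\sum x_j$ unconditionally for every $x$.

**THEOREM 3.1.** *Let $\mathfrak a$ be a reflexive real Banach–Lie algebra such that the group $G$ generated by the operators $e^{\operatorname{ad}y}$ is bounded. Then $\mathfrak a$ is the unconditional sum of its centre and a family of closed ideals. Each of these ideals is isomorphic, as a Banach–Lie algebra, to a finite-dimensional compact simple algebra or to some $\mathfrak u_\Phi(\mathcal H)$.*

*Proof.* Renorm $\mathfrak a$ so that $G$ is isometric, and assume that $\mathfrak a$ is not abelian. Finite-dimensional subalgebras have invariant norms, so they are compact Lie algebras. In particular, the solvable ones are abelian. The same holds in the ultrapower $\mathfrak A$ of $\mathfrak a$ along a free ultrafilter on $\mathbb N$. We complexify with the norm $\|y+iz\|=\max_\theta\|y\cos\theta-z\sin\theta\|$. Then $Z_y=-i\operatorname{ad}y$ is Hermitian for real $y$.

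*Existence of an extremal element.* A continuous convex function on a reflexive space is Fréchet differentiable on a dense set [13]. Choose a point $x$ of differentiability of $y\mapsto\|\operatorname{ad}y\|$ with $\|\operatorname{ad}x\|=1$, and let α be the derivative. Extend α to $\mathfrak A$ by taking limits, and then complex-linearly. Fréchet differentiability is uniform over bounded sets of directions, so

$$\|Z_x+tZ_y\|\le1+t\alpha(y)+o(t),\quad y\in\mathfrak A.\tag{3.1}$$

The spectrum of $Z_x$ on $\mathfrak a_{\mathbb C}$ is symmetric about $0$, so $1$ is an approximate eigenvalue by Lemma 2.5(i). Hence

$$V=\{e\in\mathfrak A_{\mathbb C}:Z_xe=e\}\ne0.$$

If $y\in\mathfrak A$ commutes with $x$, then $Z_y$ preserves $V$. Using (3.1) with both signs of $t$, we see that its spectrum on $V$ is $\{\alpha(y)\}$. Lemma 2.5(i) gives

$$[y,e]=i\alpha(y)e\quad(e\in V,\ [x,y]=0),\tag{3.2}$$

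and this extends to complex $y$.

Let $e,e'\in V$ with $e\ne0$. Since $\|Z_x\|\le1$, we have $[e,e']=0$. The Jacobi identity gives $[[e,\bar e],e']=[[e',\bar e],e]$, and (3.2) turns this into

$$\alpha([e,\bar e])\,e'=\alpha([e',\bar e])\,e.$$

If $\alpha([e,\bar e])=0$, then $x$, $\operatorname{Re}e$, $\operatorname{Im}e$ and $i[e,\bar e]$ would span a solvable nonabelian subalgebra. Therefore $\dim V=1$.

Take unit vectors $e_n\in\mathfrak a_{\mathbb C}$ with $(Z_x-1)e_n\to0$. They have a convergent subsequence. Otherwise, after passing to a subsequence, the lines $\mathbb Ce_n$ would be uniformly separated, and $(e_{2n})$ and $(e_{2n+1})$ would be independent in $V$. Thus $V=\mathbb Ce$ with $e\in\mathfrak a_{\mathbb C}$.

Since $[Z_x,\operatorname{ad}e]=\operatorname{ad}e$, we have for all $\zeta\in\mathbb C$

$$\exp(\zeta(Z_x-1))(\operatorname{ad}e)^2=(\operatorname{ad}e)^2\exp(\zeta(Z_x+1)).$$

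The left side is bounded for $\operatorname{Re}\zeta\ge0$, and the right side for $\operatorname{Re}\zeta\le0$. Liouville's theorem gives $(Z_x-1)(\operatorname{ad}e)^2=0$, so $e$ is extremal. The elements $\operatorname{Re}e$, $\operatorname{Im}e$ and $i[e,\bar e]$ span a subalgebra $\mathfrak s\cong\mathfrak{su}(2)$.

*Construction of an inner product.* Let $\mathfrak i$ be the linear span of the conjugates $g\mathfrak s$, $g\in G$. By Lemma 2.6, finitely many conjugates generate a finite-dimensional algebra $\mathfrak l$. It is compact and perfect, hence semisimple. It is spanned by the conjugates it contains, since their span is an ideal containing the generators. Each of these conjugates is a long root subalgebra of a simple ideal of $\mathfrak l$. Thus $\mathfrak i$ is the directed union of the algebras $\mathfrak l$.

Give $\mathfrak l$ the invariant inner product for which the long roots of every simple ideal have squared length $2$. Its complex bilinear extension satisfies

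$$[ge,[ge,y]]=2(ge,y)\,ge\quad(g\mathfrak s\subset\mathfrak l,\ y\in\mathfrak l).\tag{3.3}$$

By (3.3), these inner products are compatible and define an invariant inner product on $\mathfrak i$, with norm $|\cdot|$. The same formula shows that, for $w\in\mathfrak i$, the functional $(w,\cdot)$ extends continuously to $\mathfrak a$.

For $y\in\mathfrak l$, the norm of $\operatorname{ad}y$ on $(\mathfrak l,|\cdot|)$ is its spectral radius. This equals $\max_k(y,k)$, where $k$ ranges over the long coroots of the simple ideals of $\mathfrak l$. All such $k$ are $G$-conjugate to a coroot of $\mathfrak s$. So $|k|=\sqrt2$, and $\|k\|=c$ is independent of $\mathfrak l$.

If $y$ represents the restriction to $\mathfrak l$ of $\phi\in\mathfrak a^*$, we obtain

$$\phi([z,z'])=([y,z],z')\le c\|\phi\|\,|z|\,|z'|.$$

Consequently, throughout $\mathfrak i$,

$$|[y,z]|\le\sqrt2\,|y|\,|z|,\qquad|[y,z]|\le\|\operatorname{ad}y\|\,|z|,\qquad\|[y,z]\|\le c\,|y|\,|z|.\tag{3.4}$$

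By the first estimate, Lemma 2.7 applies to the Hilbert completion $\hat{\mathfrak i}$. By (3.3), each $g\mathfrak s$ lies in one of its simple ideals. For $k\in\mathfrak s$ and $y\in\mathfrak a$, the function $t\mapsto(gk,ge^{t\operatorname{ad}y}k)$ is continuous. So this ideal does not change along one-parameter subgroups, and $\hat{\mathfrak i}$ is simple.

*Identification of the closure.* The closure $\mathfrak b$ of $\mathfrak i$ in $\mathfrak a$ is an ideal. If $\dim\mathfrak i<\infty$, it is compact and simple. Otherwise we identify $\hat{\mathfrak i}$ with $\mathfrak u_2(\mathcal H)$.

The functionals $(w,\cdot)$, $w\in\mathfrak i$, separate the points of $\mathfrak b$. Indeed, suppose that they all vanish at $z=\lim z_n$, where $z_n\in\mathfrak i$, and let $y\in\mathfrak i$. By the second estimate in (3.4), $[z_n,y]$ converges in $\hat{\mathfrak i}$. Its limit is zero, since $([z_n,y],w)=(z_n,[y,w])\to0$. The third estimate gives $[[z,y],y]=0$, so $[z,y]=0$ by (2.2). As $\mathfrak i$ is perfect, Lemma 2.4 gives $z=0$.

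Let $\mathfrak f$ be the algebra of finite-rank skew-adjoint operators on $\mathcal H$, with trace zero in the complex case. It is perfect. It contains each $\mathfrak l$, because the Casimir operator of $\mathfrak l$ on $\mathcal H$ is compact and is bounded away from zero on the nontrivial irreducible summands.

By the third estimate in (3.4), the bracket extends to a bounded map $\hat{\mathfrak i}\times\hat{\mathfrak i}\to\mathfrak b$. Writing $z\in\mathfrak f$ as a finite sum of brackets, we obtain an element $\iota z\in\mathfrak b$ with the same pairings with $\mathfrak i$ as $z$. By separation, ι is well defined, linear and injective, and it is the identity on $\mathfrak i$. Approximating the entries of the brackets by elements of $\mathfrak i$ shows that ι is a homomorphism.

We may therefore regard $\mathfrak f$ as a dense subalgebra of $\mathfrak b$. Its norm is invariant under conjugation by $\exp\mathfrak f$. Since $\dim\mathcal H=\infty$, these conjugations have the same orbits on $\mathfrak f$ as the full unitary group. In the real and quaternionic cases they realize all permutations and sign changes of the entries of a normal form. Hence $\mathfrak b\cong\mathfrak u_\Phi(\mathcal H)$ for a symmetric norm Φ.

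In the complex case, fix mutually orthogonal rank-one projections $q_1,q_2,\dots$. The elements $i(q_k-q_l)$ are bounded in $\mathfrak b$. Let $z_k$ be their weak limit as $l\to\infty$ along the ultrafilter. Then $z_k-z_l=i(q_k-q_l)$, and $z_l\to0$ weakly along the ultrafilter. The function $N(t)=\|\sum t_kz_k\|$ is permutation invariant, and it gives the norm of any element of $\mathfrak f$ with eigenvalues $it_k$.

As in the Brunel–Sucheston argument for spreading sequences, we move one coordinate to infinity and use weak lower semicontinuity. This shows that deleting a coordinate does not increase $N$. So $\Phi(t)=\max_\pm N((\pm t_k)_k)$ is a symmetric norm with $N\le\Phi\le2N$. Convex combinations of the $z_l$ tend to zero, so the trace is Φ-discontinuous and $\mathfrak f$ is dense in $\mathfrak u_\Phi(\mathcal H)$. Again $\mathfrak b\cong\mathfrak u_\Phi(\mathcal H)$.

*Decomposition.* Take a maximal family of mutually commuting closed ideals of the stated types. By Lemma 2.4, $\mathfrak a$ is the direct sum of their closed span and its centralizer. If the centralizer were not abelian, the construction above would enlarge the family. It is therefore the centre. Applied to subfamilies, Lemma 2.4 bounds all partial sum projections by $2$, so the sum is unconditional. □

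**THEOREM 3.2.** *Let $(\eta,K)$ be an admissible pair on a convex subset $D$ of a reflexive space $B$. Then $B$ is an unconditional sum of subspaces $B_0$ and $B_j$, $j\in J$, such that*

$$\eta(v,u)=v-u+\sum_{j\in J}\omega_j(v_j,u_j),\tag{3.5}$$

*where each $(B_j,\omega_j)$ is isomorphic to one of the following:*

(a) *a Hilbert space with a vector product;*

(b) *a finite-dimensional compact simple Lie algebra;*

(c) *an algebra $\mathfrak u_\Phi(\mathcal H)$ with the commutator.*

*Moreover, $\langle K'(u),Su_j\rangle=0$ on $D$ for every skew operator $S$ on $B_j$ in case* (a)*, and for every $S=\operatorname{ad}y$, $y\in B_j$, in cases* (b) *and* (c)*.*

*Conversely, let $K\in C^1(D)$ be strongly convex, with minimizer $0\in\operatorname{int}D$, and satisfy these identities. If the sum in (3.5) is a bounded bilinear map, then $(\eta,K)$ is admissible.*

*Proof.* The converse holds because $K'(u)$ annihilates every term of the sum. For the direct statement, take $\mathfrak g=\mathfrak g_K$ and ω from Proposition 2.3. Renorm $B$ so that $\exp\mathfrak g$ consists of isometries, adjusting μ accordingly.

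Call $W$ a *round summand* if $\dim W\ge5$, $W$ is the range of a projection $p$ commuting with $\mathfrak g$, and $\mathfrak{so}(W)p\subset\mathfrak g$ for an equivalent inner product on $W$. Here $\mathfrak{so}(W)$ denotes all skew operators. The invariant norm on $W$ is then a multiple of the Hilbert norm, so all of $\mathfrak g$ is skew on $W$.

*From blocks to round summands.* Let $E$ be a block at $u$ such that

$$\dim E\ge4,\qquad\mathfrak{so}(E)\pi\subset\mathfrak g,\qquad\pi\mathfrak gu\ne0.\tag{3.6}$$

We show that $E$ lies in a round summand. The subspace $\pi\mathfrak gu$ is rotation invariant, so it equals $E$. Taking commutators with $\mathfrak{so}(E)\pi$, we find for each $a\in E$ some $A\in\mathfrak g$ with $Au=a$ and $\pi'A\pi'=0$.

For $y,z\in E$, the number $(\pi Ay,z)+(y,\pi Az)$ depends only on $(a,y,z)$, since $\mathfrak g_u$ is skew on $E$. It is a rotation-invariant trilinear form. A rotation equal to $-1$ on a four-dimensional subspace containing $a,y,z$ shows that it vanishes. Hence $\pi A\pi\in\mathfrak g$, and (2.4) gives $R_a\in\mathfrak g$.

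Put $\kappa=\lambda(h)$. Since $R_a^3=-\kappa|a|^2R_a$ and $R_au=a$, boundedness of $e^{tR_a}$ forces $\kappa>0$. On $W=E\oplus\mathbb Rh$, declare $h\perp E$ and $|h|^2=\kappa$, and let $p=\pi+\kappa^{-1}\lambda(\cdot)h$. Then

$$\mathfrak{so}(W)p=\mathfrak{so}(E)\pi+\{R_a:a\in E\}\subset\mathfrak g.$$

By Lemma 2.10, every $A\in\mathfrak g$ preserves $W$. It is skew there, so $Ap$ and $A(1-p)$ belong to $\mathfrak g$. For $C\in\mathfrak{so}(W)p$, the element $[C,A(1-p)]=CA(1-p)$ has square zero and vanishes by (2.2). Thus $A$ commutes with $p$, and $W$ is a round summand.

*A Hilbert space at each point.* Fix $u\in\operatorname{int}D$, and put $\xi=K'(u)$. By (2.3), $Au=0$ implies $\xi A=0$. Therefore

$$(Au,A'u)=-\xi(AA'u)$$

is well defined on $\mathfrak gu$. It is symmetric because $\xi([A,A']u)=0$. Strong monotonicity of $K'$ and (2.3) give $|Au|^2\ge\mu\|Au\|^2$. The completion $H$ of $\mathfrak gu$ thus maps continuously into $B$. This map is injective, because $(Au,z)=-\xi(Az)$ persists for $z\in H$.

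Each $C\in\mathfrak g_u$ is skew on $\mathfrak gu$, and $C^kAu=((\operatorname{ad}C)^kA)u$. By Lemma 2.5(iii), $C$ is bounded on $H$.

Let $\mathcal T$ consist of the products $T=\tau(u,\cdot,\cdot)$, where $\tau:B^3\to B$ is alternating and trilinear and all $\tau(x,y,\cdot)$ lie in $\mathfrak g$. This contraction is taken from [12, Remark 3.1]. The space $\mathcal T$ is a $\mathfrak g_u$-invariant subspace of $P(\mathfrak g_u)$. We have $T(x,y)=\tau(x,y,u)\in\mathfrak gu$, and

$$(T(x,y),z)=-\xi(\tau(x,y,z))\quad(x,y\in B,\ z\in H).\tag{3.7}$$

So $T$ restricts to a vector product on $H$.

This restriction determines $T$. To see this, note that $T(x,y)=0$ implies $\xi\tau(x,y,\cdot)=0$ on all of $B$. If $T(H,H)=0$, then ξτ vanishes whenever two arguments lie in $H$, and (3.7) gives $T(B,H)=0$. Repeating the argument gives $T=0$.

Let $\mathfrak h$ be the closed span of the operators $T_x|_H$ with $T\in\mathcal T$ and $x\in H$. It is a Lie algebra normalized by $\mathfrak g_u$. Consider its blocks at $0$ given by Lemma 2.9. They are all $\mathfrak g_u$-invariant. We claim that each such block $E$ with $\dim P_E>1$ lies in a round summand.

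Clearly $\dim E\ge4$. Let $\mathfrak f$ be the span of the operators $T_x$ on $B$ with $T\in\mathcal T$ and $x\in E$. It is normalized by $\mathfrak g_u$, and it maps $B$ into $E$ because $T_xz=-T_zx$. Apply Lemma 2.11 to the elements of $\mathfrak h$ supported on $E$. It shows that $\mathfrak fv$ is dense in $E\cap v^\perp$ for $0\ne v\in E$.

Regard $\|\cdot\|$ as a continuous convex function on the Hilbert space $E$. A subgradient at a point $v$ with $|v|=1$ annihilates $\mathfrak fv$, so it equals $\|v\|v$. Hence

$$\|v'\|\ge\|v\|\Big(1-\tfrac12|v-v'|^2\Big)\quad(|v|=|v'|=1).$$

It follows that $\|\cdot\|$ is constant on the Hilbert sphere. In particular, $E$ is closed in $B$.

Lemma 2.4 now gives a projection $\pi:B\to E$ along $\{z:\mathfrak fz=0\}$, and π commutes with $\mathfrak g_u$. For $S\in\mathfrak{so}(E)$ and $z\in D$, the vector $S\pi z$ lies in the closure of $\mathfrak fz$, so $K'(z)$ annihilates it. Thus $\mathfrak{so}(E)\pi\subset\mathfrak g$, and $E$ is a block for $\mathfrak g$ at $u$. Since $E\subset\overline{\mathfrak gu}$, condition (3.6) holds and the claim follows.

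*The Jacobi identity.* Let $\beta\in P(\mathfrak g)$ vanish on $W\times W$ for every round summand $W$. Its Jacobi defect

$$\tau(x,y,z)=(\beta_x\cdot\beta)(y,z)=\beta(x,\beta(y,z))+\beta(y,\beta(z,x))+\beta(z,\beta(x,y))$$

is alternating, and $\tau(x,y,\cdot)\in\mathfrak g$. For $u\in\operatorname{int}D$, put $C=\beta_u\in\mathfrak g_u$ and $T=C\cdot\beta\in\mathcal T$.

By the claim, $T$ vanishes on each block with $\dim P_E>1$. When $\dim P_E=1$, the isometric group $e^{tC}$ acts trivially on $P_E$. So $C\cdot T$ vanishes on $H\times H$, and hence everywhere. By (2.2), $\tau(u,\cdot,\cdot)=T=0$. As $u$ ranges over an open set, β is a Lie bracket.

*Decomposition.* The projection of one round summand commutes with all rotations of any other, so it is $0$ or $1$ there. Hence distinct round summands have mutually annihilating projections. By Lemma 2.4, $B$ is the unconditional sum of the round summands and the common kernel $B'$ of their projections.

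All these subspaces are $\mathfrak g$-invariant, and $\omega(X,Y)\subset X\cap Y$ for invariant subspaces $X$ and $Y$. So ω is the sum of its restrictions to them. The round summands are of type (a). The component of ω on $B'$ belongs to $P(\mathfrak g)$ and vanishes on every round summand. It is therefore a Lie bracket, and its adjoint group is bounded. Theorem 3.1 decomposes $B'$ into its centre $B_0$ and summands of types (b) and (c). The identities for $K'$ follow from the definition of $\mathfrak g_K$. □

All three types occur with $D$ a ball. For (a) and (b), take $K(u)=|u|^2/2$ with an invariant inner product. For (c), take $B=\mathfrak u_p(\mathcal H)$ with $\mathcal H$ complex and $1<p\le2$. The function $K(u)=\|u\|_p^2/2$ is $C^1$ and unitarily invariant, and it is strongly convex by [3]. For $p<2$, this summand is not isomorphic to a Hilbert space. Such summands cannot appear in Lebesgue or Sobolev spaces.

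**COROLLARY 3.3.** *In Theorem 3.2, suppose that $B$ is isomorphic to a subspace of $L_p$, $1<p<\infty$. Then every $B_j$, $j\in J$, is isomorphic to a Hilbert space. If $B$ is isomorphic to a subspace of $\ell_p$ with $p\ne2$, then every such $B_j$ is finite-dimensional.*

*Proof.* Only type (c) needs attention, and we use a standard sign argument (compare [8]). Embed real $n\times n$ matrices in $\mathfrak u_\Phi(\mathcal H)$ by

$$a\mapsto\begin{pmatrix}0&a\\-a^{\mathsf T}&0\end{pmatrix}.$$

The norm is unchanged by sign changes of the rows and columns of $a$. Averaging over these signs and applying Khintchine's inequality twice in $L_p$ shows that the norm depends only on the numbers $|a_{kl}|$, up to constants independent of $n$.

For $n$ a power of $2$, let $(\varepsilon_{kl})$ be a Hadamard matrix. The matrix $(t_k\varepsilon_{kl}/\sqrt n)$ has singular values $|t_k|$, whereas $(t_k/\sqrt n)_{k,l}$ has rank at most one and norm $\|t\|_2$. Thus Φ is equivalent to $\|\cdot\|_2$. The last assertion follows because $\ell_p$, $p\ne2$, contains no copy of $\ell_2$. □
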